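\documentclass[aps,pre,groupedaddress]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\bZ}{{\bf Z}}
\newcommand{\bz}{{\bf z}}
\newcommand{\KL}{{\cal D}}
\newcommand{\Tm}{{\cal T}_{Y\to X}}
\newcommand{\Tmb}{{\cal T}^{\dag}_{Y\to X}}
\newcommand{\Ts}{\overline{\cal T}_{Y\to X}}
\newcommand{\Tsb}{\overline{\cal T}^{\dag}_{Y\to X}}

\begin{document}

\title{A short proof of the second law of information thermodynamics
for diffusions without bipartite structure}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When two diffusing subsystems $X$ and $Y$ are driven by correlated noises,
the usual bound on the entropy production of $X$ in terms of its learning
rate has to be modified. Ch\'etrite, Rosinberg, Sagawa and Tarjus found that
the learning rate is replaced by the difference between a forward and a
backward transfer entropy rate, up to a term that vanishes for additive
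noise. We give a short proof of this law, including its exact remainder and
its integrated form with multi-time-step rates. As in the original
statement, the diffusion matrix of $X$ must be invertible and independent of
$Y$, and the time-reversed process must be a diffusion. We also impose
explicit smoothness and integrability conditions. The proof compares $X$
with a free diffusion that is symmetric under time reversal. The
non-Markovian marginal dynamics of $X$ then drops out of the difference at
finite time step, leaving only the change of Shannon entropy, and the law
follows by expanding a square. The argument covers any dimension,
multiplicative noise and non-stationary states.
\end{abstract}

\maketitle

\section{Introduction}

A subsystem that exchanges information with its surroundings can have a
negative entropy production, and one aim of information thermodynamics is to
say how negative~\cite{PHS}. For a bipartite pair $(X,Y)$, whose components
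are driven by independent noises, the entropy production rate $\sigma_X$ is
at least the learning rate of $X$~\cite{AJM,HE,HBS}. For discrete-time
systems with conditionally independent updates, Ito expressed bounds of this
type through the transfer entropy (TE) and the TE of the reversed time
series~\cite{Ito} (see also~\cite{IS}). Correlated noises were considered by
Spinney, Lizier and Prokopenko~\cite{SLP}, who obtained a different bound,
and by Ch\'etrite, Rosinberg, Sagawa and Tarjus~\cite{CRST}. The central
result of Ref.~\cite{CRST} is a second law for non-bipartite Markov
diffusions, which for additive noise reads $\sigma_X\ge\Ts-\Tsb$.

The derivation in Ref.~\cite{CRST}, the only earlier one that we know, has
several stages. The learning rates are expressed through probability
currents. The forward TE rate is computed from Gaussian approximations of a
conditional and a marginal propagator. The reversed drift is inserted in the
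result, which is rearranged with the help of the marginal current and then
matched with an entropy balance. A separate calculation with formal
entropies of continuous paths gives the multi-time-step version.

Our purpose is to replace these stages by one argument. We assume, like
Ref.~\cite{CRST}, that the diffusion matrix of $X$ is invertible and
independent of $Y$ and that the time-reversal formula for diffusions holds.
The regularity conditions, left implicit there, are listed in
Sec.~\ref{sec:setup}. Under these assumptions the results are the following.

1) We prove the second law, with its exact remainder, from a finite-step
identity, Eq.~(\ref{eq:key}), and a single short-time estimate. No learning
rate, marginal current, approximate propagator or entropy balance is needed,
and vector variables cost nothing more than scalar ones.

2) The same identity, applied to whole trajectories, gives the
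multi-time-step form. All the entropies that occur are finite.

The tools are classical. Measuring relative entropy against a reversible
process, and reading it in both directions of time, is an idea of
F\"ollmer~\cite{Follmer} (see~\cite{CCGL} for general reference processes).
Cancellations between forward and backward TE's occur in discrete time in
Ref.~\cite{Ito}. The short-time estimate is a local form of Duncan's relation
between information and estimation~\cite{Duncan}, and related formulas can be
found in Refs.~\cite{WKP,Newton,CRST,CJ}. We prove it in full, from
Girsanov's theorem and the Gibbs variational inequality. What we add is the
way these tools are combined. No result of Ref.~\cite{CRST} is used in the
proof.

Section~\ref{sec:remind} gives the setting and states the law.
Section~\ref{sec:proof} proves it, the short-time estimate being established
in the Appendix. Section~\ref{sec:OU} compares the outcome with the known
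expressions for an Ornstein-Uhlenbeck process, and Sec.~\ref{sec:summary} is
a summary.

\section{Setup and brief reminder of the second law}
\label{sec:remind}

\subsection{Setup}
\label{sec:setup}

Let $\bZ_t=(X_t,Y_t)$, $0\le t\le T$, be a non-exploding Markov diffusion in
$\mathbb R^n\times\mathbb R^m$ with It\^o drift $F_t=(F_{X,t},F_{Y,t})$ and
noise covariance $2{\bf D}_t(\bZ_t)\,dt$. The blocks of ${\bf D}_t$ are
$D_{XX,t}$, $D_{XY,t}=D_{YX,t}^T$ and $D_{YY,t}$. We do not require that
$D_{XY,t}$ vanish, nor that ${\bf D}_t$ be invertible. The density of $\bZ_t$
is $P_t(\bz)$, that of $X_t$ is $P_t(x)$, and
$S_X(t)=-\langle\ln P_t(X_t)\rangle$. The probability current is
\begin{equation}
J_t=(J_{X,t},J_{Y,t})\equiv F_tP_t-\nabla\cdot({\bf D}_tP_t).
\end{equation}
Two vector fields with values in $\mathbb R^n$ will be used throughout,
\begin{equation}
b_t\equiv F_{X,t}-\nabla_x\cdot D_{XX,t},\qquad v_t\equiv J_{X,t}/P_t .
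\end{equation}
Inside averages they are evaluated at $\bZ_t$. For random vectors $a,a'$ we
set
\begin{equation}
(a,a')_t\equiv\bigl\langle a\cdot D_{XX,t}^{-1}\,a'\bigr\rangle,\qquad
\|a\|_t^2\equiv(a,a)_t .
\end{equation}
The following assumptions hold in the whole paper.

\begin{enumerate}
\item[(A)] $D_{XX,t}(\bz)=D_t(x)$ is positive definite and independent
of $y$.

\item[(B)] The reversed process $\bZ_{T-t}$ is a diffusion with diffusion
matrix ${\bf D}_{T-t}$ and drift $(F-2J/P)_{T-t}$.

\item[(C)] As functions of $(t,\bz)$, ${\bf D}$ is smooth, $F$, $P$ and
$\nabla P$ are continuous, and $P>0$. On $[0,T]$, the functions $\|b\|_t$
and $\|v\|_t$ are finite and continuous, $\|\nabla_y\cdot D_{XY}\|_t$ is
finite, and $S_X$ is finite and continuously differentiable.
\end{enumerate}

Conditions (A) and (B) are those of Ref.~\cite{CRST}, where (A) is required
for the TE rates to be finite. Condition (B) is the standard time-reversal
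formula. By the theorem of Haussmann and Pardoux~\cite{HP}, it holds whenever
the drift and the noise amplitudes are Lipschitz in $\bz$ with linear growth,
uniformly in $t$, and $P$ and $\nabla P$ are locally square integrable in
$(t,\bz)$. Other sufficient conditions are given in Refs.~\cite{MNS,CCGL}.

\subsection{Definition of information measures}

We write $X_s^u$ for the trajectory of $X$ on $[s,u]$, $I$ for mutual
information and $\KL$ for relative entropy. The single-time-step and
multi-time-step TE rates from $Y$ to $X$, and their backward counterparts,
are
\begin{align}
\Ts(t)&\equiv\lim_{h\to0^+}\frac1h I(Y_t:X_{t+h}\vert X_t), &
\Tsb(t)&\equiv\lim_{h\to0^+}\frac1h I(Y_{t+h}:X_t\vert X_{t+h}),
\label{eq:single}\\
\Tm(t)&\equiv\lim_{h\to0^+}\frac1h I(Y_0^t:X_{t+h}\vert X_0^t), &
\Tmb(t)&\equiv\lim_{h\to0^+}\frac1h I(Y_{t+h}^T:X_t\vert X_{t+h}^T).
\label{eq:multi}
\end{align}
The existence of these limits is part of what will be proved.

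\subsection{Entropy production and second law}

In our notation, the entropy production rate of $X$ and the irreversible
entropy production rate defined in Ref.~\cite{CRST} are
\begin{equation}
\sigma_X(t)\equiv d_tS_X(t)+(v,\,b-\nabla_y\cdot D_{XY})_t,\qquad
\sigma_X^{irr}(t)\equiv\|v\|_t^2\ge0 .
\label{eq:sigma}
\end{equation}
The scalar product in $\sigma_X$ is the entropy flow to the bath. We also put
\begin{equation}
c_X(t)\equiv(v,\nabla_y\cdot D_{XY})_t
=\int d\bz\;J_{X,t}\cdot D_t^{-1}\,\nabla_y\cdot D_{XY,t}.
\label{eq:c}
\end{equation}

\medskip
\noindent{\bf Second law}~\cite{CRST}. {\it Assume {\rm (A)--(C)}. The rates
(\ref{eq:single}) exist and are finite for every $t\in[0,T)$, and
\begin{equation}
\sigma_X(t)=\Ts(t)-\Tsb(t)-c_X(t)+\sigma_X^{irr}(t)
\;\ge\;\Ts(t)-\Tsb(t)-c_X(t).
\label{eq:law}
\end{equation}
The rates (\ref{eq:multi}) exist for almost every $t$ and are bounded, and
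\begin{equation}
\int_0^Tdt\,\bigl[\Tm(t)-\Tmb(t)\bigr]
=\int_0^Tdt\,\bigl[\Ts(t)-\Tsb(t)\bigr].
\label{eq:lawint}
\end{equation}
In particular, if $D_{XY,t}$ does not depend on $y$, then
$\sigma_X(t)\ge\Ts(t)-\Tsb(t)$, and either side of Eq.~(\ref{eq:lawint}) is a
lower bound on $\Sigma_X\equiv\int_0^Tdt\,\sigma_X(t)$.}

\section{Proof of the second law}
\label{sec:proof}

\subsection{Relative entropy with respect to free diffusion}

We call {\it free diffusion} the Markov process in $\mathbb R^n$ with
generator
\begin{equation}
{\cal L}_tf=\nabla\cdot(D_t\nabla f).
\end{equation}
By (A), it makes no reference to $Y$. (Should it explode, it is sent to a
cemetery state, which $X$ never visits.) The drift of $X$ exceeds the free
drift $\nabla\cdot D_t$ by $b$. By (B), the corresponding excess for the
reversed process is
\begin{equation}
b^\dag=b-2v .
\label{eq:bdag}
\end{equation}

Fix an interval $[s,u]$. Let $U$ be the endpoint $X_u$ or the trajectory
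$X_s^u$, and let $G$ be any function of the past $\bZ_0^s$ that determines
$X_s$. Define
\begin{equation}
K(U\vert G)\equiv
\Bigl\langle\KL\bigl(P(U\vert G)\,\big\|\,R(U\vert X_s)\bigr)\Bigr\rangle ,
\end{equation}
where $P(U\vert G)$ is the true conditional law of $U$ and $R(U\vert X_s)$ is
its law for a free diffusion started from $X_s$. Let $K^\dag(U\vert G)$ be
the same quantity for the reversed process. There $U$ is $X_s$ or $X_s^u$,
$G$ is a function of $\bZ_u^T$ that determines $X_u$, and the reference law
$R^\dag(U\vert X_u)$ is that of a free diffusion started from $X_u$ with the
protocol $D_t$ run from $u$ down to $s$.

We need three properties. The first two hold equally for $K^\dag$, with
$b^\dag$ in place of $b$.

\medskip
\textit{1. Chain rule.} If $G$ is a function of $G'$, splitting the logarithm
at $P(U\vert G)$ gives
\begin{equation}
K(U\vert G')=I(G':U\vert G)+K(U\vert G).
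\label{eq:chain}
\end{equation}

\medskip
\textit{2. Cost of a drift.} It is shown in the Appendix that
\begin{equation}
0\le K(U\vert G)\le\frac14\int_s^udt\,\|b\|_t^2 ,
\label{eq:upper}
\end{equation}
and that on a short interval $[t,t+h]$, for both choices of $U$,
\begin{equation}
K(U\vert G)=\frac h4\,\bigl\|\langle b_t\vert G\rangle\bigr\|_t^2+o(h),
\label{eq:short}
\end{equation}
uniformly in $t$ and $G$. Here $\langle\,\cdot\,\vert G\rangle$ is the
conditional mean.

\medskip
\textit{3. Time symmetry.} When the conditioning involves $X$ alone, the two
directions differ by a boundary term:
\begin{equation}
K^\dag(X_s\vert X_u)-K(X_u\vert X_s)
=K^\dag(X_s^u\vert X_u)-K(X_s^u\vert X_s)=S_X(u)-S_X(s).
\label{eq:sym}
\end{equation}
Indeed, ${\cal L}_t$ is symmetric with respect to $dx$, so the backward
Kolmogorov equation of free diffusion is the forward equation for the
reversed protocol. The transition density from $x_s$ to $x_u$ under $R$ is
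therefore the transition density from $x_u$ to $x_s$ under $R^\dag$. (This is
the duality between the Green functions of a parabolic equation and of its
adjoint~\cite{Friedman}, applied in absorbing balls whose radius increases to
infinity.) Multiplying such densities along a trajectory shows that
\begin{equation}
dx_s\,R(\,\cdot\,\vert x_s)=dx_u\,R^\dag(\,\cdot\,\vert x_u),
\end{equation}
as measures on pairs $(x_s,x_u)$ and as measures on continuous trajectories.
In either case $K$ is finite by Eq.~(\ref{eq:upper}), so the true law has a
density $\rho$ with respect to this measure. Then
$K=\langle\ln[\rho/P_s(X_s)]\rangle$ and
$K^\dag=\langle\ln[\rho/P_u(X_u)]\rangle$, and Eq.~(\ref{eq:sym}) follows by
subtraction.

\subsection{Single-time-step transfer entropy rates}

By the chain rule,
\begin{align}
I(Y_t:X_{t+h}\vert X_t)&=K(X_{t+h}\vert\bZ_t)-K(X_{t+h}\vert X_t),
\label{eq:Iforw}\\
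I(Y_{t+h}:X_t\vert X_{t+h})&=K^\dag(X_t\vert\bZ_{t+h})-K^\dag(X_t\vert X_{t+h}).
\end{align}
We subtract the second line from the first. By Eq.~(\ref{eq:sym}), the two
terms that contain the marginal dynamics of $X$ reduce to a change of
entropy, and for every $h$
\begin{equation}
I(Y_t:X_{t+h}\vert X_t)-I(Y_{t+h}:X_t\vert X_{t+h})
=S_X(t+h)-S_X(t)+K(X_{t+h}\vert\bZ_t)-K^\dag(X_t\vert\bZ_{t+h}).
\label{eq:key}
\end{equation}
Divide by $h$ and let $h\to0^+$. By Eq.~(\ref{eq:short}), the right-hand
sides of Eqs.~(\ref{eq:Iforw}) and (\ref{eq:key}) have finite limits. Hence
both rates exist, and
\begin{align}
\Ts(t)-\Tsb(t)&=d_tS_X(t)+\frac14\|b\|_t^2-\frac14\|b-2v\|_t^2
\label{eq:square}\\
&=d_tS_X(t)+(v,b)_t-\|v\|_t^2 .\nonumber
\end{align}
By Eqs.~(\ref{eq:sigma}) and (\ref{eq:c}), the last line is
$\sigma_X+c_X-\sigma_X^{irr}$. This proves Eq.~(\ref{eq:law}).

\subsection{Multi-time-step transfer entropy rates}

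Let $\kappa(t)\equiv K(X_0^t\vert X_0)$. Free diffusion is Markovian, so the
chain rule for relative entropy gives
\begin{equation}
\kappa(t+h)-\kappa(t)=K(X_t^{t+h}\vert X_0^t).
\end{equation}
By Eq.~(\ref{eq:upper}), $\kappa$ is Lipschitz. By Eq.~(\ref{eq:short}), its
increment equals $K(X_{t+h}\vert X_0^t)+o(h)$. Equation~(\ref{eq:chain}) with
$G'=\bZ_0^t$ and $G=X_0^t$ then gives
$\Tm(t)=\frac14\|b\|_t^2-\kappa'(t)$ wherever $\kappa$ is differentiable,
which is almost everywhere. The same argument applies to the reversed
process, with $K^\dag(X_t^T\vert X_T)$ in place of $\kappa(t)$. Integrating,
\begin{align}
\int_0^Tdt\,\Tm(t)&=\frac14\int_0^Tdt\,\|b\|_t^2-K(X_0^T\vert X_0),\\
\int_0^Tdt\,\Tmb(t)&=\frac14\int_0^Tdt\,\|b-2v\|_t^2-K^\dag(X_0^T\vert X_T).
\end{align}
By Eq.~(\ref{eq:sym}), the difference of these two lines is the time integral
of Eq.~(\ref{eq:square}). This proves Eq.~(\ref{eq:lawint}), and with it the
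second law.

\section{Stationary bi-dimensional Ornstein-Uhlenbeck process}
\label{sec:OU}

As a check, which plays no part in the proof, take $n=m=1$,
$F(\bz)=-{\bf A}\bz$ with ${\bf A}=[a_{ij}]$, and a constant
${\bf D}=[D_{ij}]$ with $D_{11}>0$. In a Gaussian steady state with invertible
covariance ${\boldsymbol\Sigma}$, conditions (A)--(C) hold. The Lyapunov
equation says that ${\bf A}{\boldsymbol\Sigma}-{\bf D}$ is antisymmetric. If
$q$ is its $(1,2)$ entry, then $b=-({\bf A}\bz)_1$ and
$v=-q({\boldsymbol\Sigma}^{-1}\bz)_2$, and Eq.~(\ref{eq:square}) becomes
\begin{equation}
\Ts-\Tsb=\frac{q\,a_{12}}{D_{11}}
-\frac{q^2\Sigma_{11}}{D_{11}\vert{\boldsymbol\Sigma}\vert}.
\label{eq:OU}
\end{equation}
The two terms are $\sigma_X$ and $-\sigma_X^{irr}$. Since
$q\Sigma_{11}=a_{12}\vert{\boldsymbol\Sigma}\vert
+D_{11}\Sigma_{12}-D_{12}\Sigma_{11}$, the individual rates listed in
Appendix D of Ref.~\cite{CRST} can be written as
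\begin{equation}
\Ts=\frac{a_{12}^2\vert{\boldsymbol\Sigma}\vert}{4D_{11}\Sigma_{11}},\qquad
\Tsb=\frac{\bigl(a_{12}\vert{\boldsymbol\Sigma}\vert-2q\Sigma_{11}\bigr)^2}
{4D_{11}\Sigma_{11}\vert{\boldsymbol\Sigma}\vert}.
\end{equation}
Their difference agrees with Eq.~(\ref{eq:OU}).

\section{Summary}
\label{sec:summary}

Under assumptions (A)--(C), the second law for non-bipartite diffusions rests
on two facts. Relative to free diffusion, the marginal process $X$ has the
same relative entropy in both directions of time, up to the change of $S_X$.
Once $Y$ is known as well, this relative entropy grows at the rate
$\|b\|_t^2/4$ forward and $\|b-2v\|_t^2/4$ backward. The noise acting on $Y$
enters only through the velocity $v$, which explains why its correlation with
the noise acting on $X$ needs no separate treatment. The term $c_X$ arises
only because the bath entropy flow is defined with
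$b-\nabla_y\cdot D_{XY}$ rather than with $b$.

\appendix

\section{Proof of relations (\ref{eq:upper}) and (\ref{eq:short})}

By L\'evy's characterization, there is an $n$-dimensional Brownian motion $W$
in the filtration of $\bZ$ such that
\begin{equation}
dX_t=(\nabla\cdot D_t)(X_t)\,dt+\sqrt{2D_t(X_t)}\,(dW_t+\alpha_t\,dt),\qquad
\alpha_t\equiv[2D_t(X_t)]^{-1/2}\,b_t(\bZ_t).
\label{eq:sde}
\end{equation}
By (C), $\alpha_t$ has continuous paths and a continuous $L^2$ norm, so it is
continuous in $L^2$. As $[0,T]$ is compact, the continuity is uniform and the
variables $\vert\alpha_t\vert^2$ are uniformly integrable. The same is true
with $v$ in place of $b$, and therefore with $b^\dag$. Nothing else is used
below, so by (B) the proof also applies to $K^\dag$.

\medskip
\textit{1. Upper bound}
\medskip

This is the usual entropy--energy inequality~\cite{Follmer,Lehec}. Suppose
first that $\int_s^u\vert\alpha_t\vert^2dt$ is bounded by a constant, and
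define a probability $Q$ by
\begin{equation}
\frac{dQ}{dP}=\exp\Bigl(-\int_s^u\alpha_t\cdot dW_t
-\frac12\int_s^u\vert\alpha_t\vert^2dt\Bigr).
\end{equation}
By Girsanov's theorem~\cite{KS}, $Q$ leaves the law of $\bZ_0^s$ unchanged
and makes $dW_t+\alpha_tdt$ a Brownian increment on $[s,u]$. Under $Q$, given
$\bZ_0^s$, the trajectory $X_s^u$ is thus a free diffusion. Relative entropy
cannot increase when only $(G,U)$ is observed, so
\begin{equation}
K(U\vert G)\le\KL(P\|Q)=\frac12\int_s^udt\,\langle\vert\alpha_t\vert^2\rangle
=\frac14\int_s^udt\,\|b\|_t^2 .
\end{equation}
In general, switch $\alpha$ off in Eq.~(\ref{eq:sde}) when
$\int_s^t\vert\alpha\vert^2$ reaches $N$. The modified process obeys the
bound, and it coincides with $X$ with a probability that tends to $1$ as
$N\to\infty$. Lower semicontinuity of $\KL$ gives Eq.~(\ref{eq:upper}).

\medskip
\textit{2. Lower bound}
\medskip

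Put $\beta\equiv\langle b_t\vert G\rangle$. Consider three laws for $X_{t+h}$:
its law given $\bZ_0^t$, its law given $G$, and the free law started from
$X_t$. To these we attach the vectors $\gamma=b_t$, $\beta$ and $0$,
respectively. For each of these laws $\mu$, and each smooth $f$ with compact
support, It\^o's formula gives
\begin{equation}
\int f\,d\mu=\bigl[f+h({\cal L}_tf+\gamma_\mu\cdot\nabla f)\bigr](X_t)+o(h),
\label{eq:dynkin}
\end{equation}
with an error that is $o(h)$ in $L^1$, uniformly in $t$ and $G$. For the
first two laws this is because
$s\mapsto({\cal L}_sf+b_s\cdot\nabla f)(X_s)$ is uniformly continuous in
$L^1$. For the free law, a second application of It\^o's formula, to
${\cal L}_sf$, shows that the error is $O(h^2)$.

Let $\mu,\nu$ be two of these laws and $\delta\equiv\gamma_\mu-\gamma_\nu$.
We use the Gibbs variational inequality
$\KL(\mu\|\nu)\ge\int f\,d\mu-\ln\int e^f d\nu$ (see~\cite{Leonard} for its
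use in Girsanov theory). Applying Eq.~(\ref{eq:dynkin}) to $f$ and to
$e^f-1$, with
${\cal L}_te^f=e^f({\cal L}_tf+\nabla f\cdot D_t\nabla f)$, we get
\begin{equation}
\frac1h\KL(\mu\|\nu)\ge\delta\cdot\theta-\theta\cdot D_t\theta-o(1),\qquad
\theta\equiv\nabla f(X_t),
\label{eq:gibbs}
\end{equation}
where $o(1)$ tends to zero in probability, uniformly in $t$ and $G$.

The quadratic expression has its maximum $\frac14\delta\cdot D_t^{-1}\delta$
at $\theta^*=\frac12D_t^{-1}\delta$. Given $\varepsilon>0$, choose a ball $B$
that contains $X_t$ and $\theta^*$ with probability at least $1-\varepsilon$,
for all $t$ and $G$. Take finitely many functions $f$ that are linear on $B$
and whose slopes form a fine grid in $B$. When $X_t$ and $\theta^*$ lie in
$B$, one of them comes within $\varepsilon$ of the maximum. So the positive
part of $\frac14\delta\cdot D_t^{-1}\delta-h^{-1}\KL(\mu\|\nu)$ tends to zero
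in probability. It is at most $\frac14\delta\cdot D_t^{-1}\delta$, which is
uniformly integrable over $t$ and $G$, so its mean also tends to zero. Thus,
uniformly in $t$ and $G$,
\begin{equation}
\bigl\langle\KL(\mu\|\nu)\bigr\rangle\ge\frac h4\|\delta\|_t^2-o(h).
\label{eq:lower}
\end{equation}

\medskip
\textit{3. The two bounds match}
\medskip

Equation~(\ref{eq:lower}), applied to the last two laws and to the first two,
gives for $U=X_{t+h}$
\begin{equation}
K(U\vert G)\ge\frac h4\|\beta\|_t^2-o(h),\qquad
I(\bZ_0^t:U\vert G)\ge\frac h4\|b-\beta\|_t^2-o(h).
\label{eq:two}
\end{equation}
These inequalities persist for $U=X_t^{t+h}$, since observing more cannot
lower a relative entropy. By Eqs.~(\ref{eq:chain}) and (\ref{eq:upper}), the
two left-hand sides add up to
$K(U\vert\bZ_0^t)\le\frac h4\|b\|_t^2+o(h)$. Because $G$ determines
$D_t(X_t)$, the vector $\beta$ is an orthogonal projection of $b_t$ for
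$(\cdot,\cdot)_t$, so that $\|b\|_t^2=\|\beta\|_t^2+\|b-\beta\|_t^2$. Both
inequalities in (\ref{eq:two}) are therefore equalities up to $o(h)$, and the
first is Eq.~(\ref{eq:short}).

\begin{thebibliography}{99}

\bibitem{PHS} J. M. R. Parrondo, J. M. Horowitz, and T. Sagawa,
Nat. Phys. {\bf 11}, 131 (2015).

\bibitem{AJM} A. E. Allahverdyan, D. Janzing, and G. Mahler,
J. Stat. Mech. P09011 (2009).

\bibitem{HE} J. M. Horowitz and M. Esposito,
Phys. Rev. X {\bf 4}, 031015 (2014).

\bibitem{HBS} D. Hartich, A. C. Barato, and U. Seifert,
J. Stat. Mech. P02016 (2014).

\bibitem{Ito} S. Ito, Sci. Rep. {\bf 6}, 36831 (2016); arXiv:1605.00301.

\bibitem{IS} S. Ito and T. Sagawa, Nat. Commun. {\bf 6}, 7498 (2015);
arXiv:1406.5810.

\bibitem{SLP} R. E. Spinney, J. T. Lizier, and M. Prokopenko,
Phys. Rev. E {\bf 98}, 032141 (2018); arXiv:1712.09715.

\bibitem{CRST} R. Ch\'etrite, M. L. Rosinberg, T. Sagawa, and G. Tarjus,
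{\it Information thermodynamics for interacting stochastic systems without
bipartite structure}, arXiv:1905.06216 (2019). The second law is in
Sec.~IV\,D.

\bibitem{Follmer} H. F\"ollmer, {\it An entropy approach to the time reversal
of diffusion processes}, Lecture Notes in Control and Information Sciences
{\bf 69}, 156 (1985); {\it Time reversal on Wiener space}, Lecture Notes in
Mathematics {\bf 1158}, 119 (1986).

\bibitem{CCGL} P. Cattiaux, G. Conforti, I. Gentil, and C. L\'eonard,
Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 59}, 1844 (2023).

\bibitem{Duncan} T. E. Duncan, SIAM J. Appl. Math. {\bf 19}, 215 (1970).

\bibitem{WKP} T. Weissman, Y.-H. Kim, and H. H. Permuter,
IEEE Trans. Inf. Theory {\bf 59}, 1271 (2013).

\bibitem{Newton} N. J. Newton, {\it Transfer entropy and directed information
in Gaussian diffusion processes}, arXiv:1604.01969.

\bibitem{CJ} D. Cho and H. Jeong, {\it Exact identity linking entropy
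production and mutual information}, arXiv:2512.24877.

\bibitem{HP} U. G. Haussmann and E. Pardoux,
Ann. Probab. {\bf 14}, 1188 (1986).

\bibitem{MNS} A. Millet, D. Nualart, and M. Sanz,
Ann. Probab. {\bf 17}, 208 (1989).

\bibitem{Friedman} A. Friedman, {\it Partial Differential Equations of
Parabolic Type} (Prentice-Hall, 1964), Chap.~3.

\bibitem{Lehec} J. Lehec, {\it Representation formula for the entropy and
functional inequalities}, arXiv:1006.3028.

\bibitem{KS} I. Karatzas and S. E. Shreve, {\it Brownian Motion and
Stochastic Calculus}, 2nd ed. (Springer, 1991), Sec.~3.5.

\bibitem{Leonard} C. L\'eonard, {\it Girsanov theory under a finite entropy
condition}, arXiv:1101.3958.

\end{thebibliography}

\end{document}
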